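# The Approximability of Robust Optimization Under Controllable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In robust optimization under controllable uncertainty, an optimizer pays to shrink the intervals of $n$ uncertain cost coefficients around hedging points. These points are either known (KHP) or chosen by an adversary (UHP). We determine how well both problems can be approximated when queries are unconstrained, their cost is linear, and the underlying problem is an arbitrary polynomially solvable one. The answer depends on how fast the intervals shrink. Suppose that dividing an investment by $\lambda$ widens each side of the remaining interval by a factor of at most $\lambda^a$, where $a=\infty$ means no restriction.

For budgeted uncertainty, we give polynomial-time algorithms with ratio $O(n^{1/(j+1/a)})$ and prove that every smaller exponent is NP-hard to attain. Here $j=1$ for KHP over polytopes, $j=2$ for KHP over binary problems, and $j=3$ for UHP over binary problems. We assume that a known hedging point is a scenario. For UHP, we assume symmetric queries and that every scenario is a possible hedging point. For down-closed polyhedral uncertainty sets, budget deflection moves binary KHP from $j=2$ to $j=1$, even if the underlying problem has only one solution. The lower bounds come from a direct reduction from Subset Sum that does not use the PCP theorem.

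**Keywords:** Controllable Uncertainty, Robust Optimization, Budgeted Uncertainty Set, Approximation Algorithms, Hardness of Approximation

# 1 Introduction

## 1.1 Motivation

Budgeted uncertainty is popular largely because it preserves tractability: the robust counterpart of a polynomially solvable binary problem is polynomially solvable [BS03]. Ley, Marx, Merkert, Niemann, and Stiller [LMM+25] add a preceding decision to this model. By paying for a *query*, the optimizer contracts the interval of a cost coefficient towards a *hedging point*. An *outcome function* describes how much contraction a given investment buys. They study a three-level problem with known hedging points (KHP) and a four-level problem with unknown hedging points (UHP), and reduce both to non-convex single-level programs.

Their outlook asks for a classification of such problems and for a quantitative distinction between the purposes of a query. One of these purposes is *budget deflection*, where an element is queried only to use up the adversary's budget.

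We determine how much of the tractability of [BS03] survives in both settings. An instance has *order* $a$ if dividing an investment by $\lambda$ widens each side of the remaining interval by a factor of at most $\lambda^a$. Every instance has order $\infty$. The standard outcome function of finite order is $\phi_a(x)=1-(1+x)^{-a}$. We write $\phi_\infty$ for either the binary or the proportional outcome function, see Example 2.2. With $1/\infty=0$, let

$$\gamma_j=\frac{1}{j+1/a}.$$

| | Problem | Uncertainty set | Underlying problem | Exponent $\gamma$ | $a=\infty$ | $a=1$ |
|---|---|---|---|---|---|---|
| 1 | KHP | budgeted | polytope | $\gamma_1$ | $1$ | $1/2$ |
| 2 | KHP | budgeted | binary | $\gamma_2$ | $1/2$ | $1/3$ |
| 3 | UHP | budgeted | binary | $\gamma_3$ | $1/3$ | $1/4$ |
| 4 | KHP with hedging point $\mathbf 0$ (no deflection) | down-closed | binary | $\gamma_2$ | $1/2$ | $1/3$ |
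| 5 | KHP | down-closed | binary | $\gamma_1$ | $1$ | $1/2$ |

Table 1: Optimal approximation exponents

**Theorem 1.1.** *Let $a$ be a positive rational or $\infty$, and let Assumptions 2.3–2.5 hold. For each row of Table 1:*

*(a) Instances of order $a$ admit a deterministic polynomial-time $O(n^{\gamma})$-approximation.*

*(b) For every $\varepsilon\in(0,\gamma)$, approximation within $n^{\gamma-\varepsilon}$ is NP-hard, even if all outcome functions equal $\phi_a$.*

*In row 5, part (b) holds even if the underlying problem has exactly one solution.*

In particular, the four-level problem has a smaller exponent than the three-level problem. Continuous queries with diminishing returns have smaller exponents than binary queries. Budget deflection affects only the constant factor for the budgeted set, but it changes the exponent for general down-closed sets.

Throughout, $n$ counts the uncertain coefficients. Our hard instances are built from shortest path problems in acyclic digraphs whose arc lengths are sums of these coefficients. The digraphs have size polynomial in $n$, with a degree that depends on $\varepsilon$. We do not claim the lower bounds for shortest paths with a separate coefficient on every arc.

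**Structure of the paper** After a review of related work, Section 2 defines the problems and provides tools for the algorithms. Section 3 contains the construction behind all lower bounds. Section 4 treats KHP and budget deflection, and Section 5 treats UHP.

## 1.2 Related work

**Decision-dependent uncertainty sets** Nohadani and Sharma [NS18] prove NP-completeness for robust linear problems with decision-dependent polyhedral uncertainty. Arslan and Poss [AP24] identify polynomial cases in which the uncertainty reduction and the solution are chosen simultaneously. For KHP and UHP, the results of [LMM+25] are bounds and reformulations, without approximation guarantees.

**Decision-dependent information discovery** UHP generalizes information discovery [VGY22], for which exact formulations are given in [OPR24]. Hardness results for selection problems appear in [CGP25]. The closest complexity result is due to Chen, German, Omer, and Poss [CGOP26]. They prove that information discovery with the budgeted polytope and a bound on the number of queries is NP-complete, already for selecting two items. Their result concerns exact solution, whereas we determine the approximation exponent when queries are priced.

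**Rounding** Our algorithms round linear relaxations. Such relaxations have been used for two-stage robust problems with convex uncertainty [GKZ19]. Decomposing a fractional robust solution by Carathéodory's theorem follows Buchheim and Kurtz [BK17].

**Sparse solutions and fixed charges** Choosing binary queries resembles finding sparse solutions of linear systems and designing capacitated networks. Reductions from Label Cover give lower bounds of the form $2^{\log^{1-\varepsilon}n}$ for these problems [AK98, CKLN13]. Bounds of this form do not determine a polynomial exponent.

**Gaps from expanders** Umans [Uma99] used dispersers to obtain polynomial inapproximability without the PCP theorem, and better dispersers give optimal exponents [TUZ07]. Direct algebraic reductions with polynomial gaps were also announced by OpenAI in 2026 for the closest vector problem. We borrow the idea of encoding a witness so that a small set is consistent with few witnesses. The additional difficulty here is that linear optimization over the feasible solutions must remain easy. We achieve this with the expanders of Guruswami, Umans, and Vadhan [GUV09], their linearity as observed by Cheraghchi [Che10], and fingerprints modulo primes [KR87].

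# 2 Controllable uncertainty with diminishing returns

We first recall the two problems from [LMM+25] and define the order of an instance. Then we state our assumptions and prove three lemmas used by the algorithms.

## 2.1 Formalization of the problems

The underlying problem has a non-empty feasible set $Y\subseteq\mathbb R^n_{\ge0}$. Given $c,d\in\mathbb Q^n_{\geq 0}$, the cost of $y$ in scenario $u$ is

$$f(u,y)=\sum_{e\in[n]}(c_e+d_eu_e)y_e.$$

The scenarios form a polytope $\mathcal U\subseteq[0,1]^n$. It is *down-closed* if $\mathbf 0\le u'\le u\in\mathcal U$ implies $u'\in\mathcal U$. It is *budgeted* if $\mathcal U=\{u\in[0,1]^n\mid\sum_eu_e\le\Gamma\}$.

A query is a vector $x\in\mathbb R^n_{\ge0}$ with cost $q(x)$. Each element $e$ has non-decreasing outcome functions $\phi^\ell_e,\phi^u_e\colon\mathbb R_{\ge0}\to[0,1]$ that vanish at zero. We call $w_e^\ell=1-\phi_e^\ell$ and $w_e^u=1-\phi_e^u$ the *widths*. For a hedging point $b\in[0,1]^n$, the remaining scenarios are

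$$\mathcal U(x,b)=\{u\in\mathcal U\mid b_e-b_ew_e^\ell(x_e)\le u_e\le b_e+(1-b_e)w_e^u(x_e)\ \ \forall e\in[n]\}.$$

Both problems ask for $F^*=\inf_xF(x)$, where $F(x)=q(x)+V(x)$. For a known hedging point,

$$V(x)=\max_{u\in\mathcal U(x,b)}\min_{y\in Y}f(u,y)=\min_{y\in\operatorname{conv}Y}\max_{u\in\mathcal U(x,b)}f(u,y).\tag{KHP}$$

The second equality is the minimax theorem. For a hedging point chosen adversarially from a set $\mathcal B$,

$$V(x)=\max_{b\in\mathcal B}\min_{y\in Y}\max_{u\in\mathcal U(x,b)}f(u,y).\tag{UHP}$$

A *$\rho$-approximation* returns a query $x$ with $F(x)\le\rho F^*$.

**Definition 2.1** (Order)**.** *An instance has order $a\in(0,\infty)$ if each of its width functions $w$ satisfies*

$$w(x/\lambda)\le\lambda^aw(x)\qquad\text{for all }x\ge0,\ \lambda\ge1.$$

*Every instance has order $\infty$.*

**Example 2.2** (Outcome functions)**.** *The function $\phi_a$ has order $a$. For $a=1$, it is the asymptotic outcome $x/(x+1)$ of [LMM+25]. For $a=1/2$, its width decays like the standard error of a sample mean. The symbol $\phi_\infty$ stands for either the binary outcome $\mathbb 1_{x\ge1}$ or the proportional outcome $\min\{x,1\}$. Our results hold for both.*

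We set $p=1/(a+1)$, so $p=0$ for $a=\infty$, and use the convention $0^0=0$. Then

$$\gamma_1=1-p,\qquad\gamma_2=\frac{1-p}{2-p},\qquad\gamma_3=\frac{1-p}{3-2p}.$$

## 2.2 Additional assumptions

**Assumption 2.3** (Queries)**.** *All queries $x\ge\mathbf 0$ are allowed, and $q(x)=\sum_eq_ex_e$ with prices $q_e>0$. The outcome functions are given by evaluation oracles. The input contains a number $\Lambda>0$ with $\phi^\ell_e(x),\phi^u_e(x)\le\Lambda q_ex$ for all $e$ and $x$.*

Such a $\Lambda$ is readily computed for the functions in Example 2.2. Rescaling $x_e$ does not change the order, so in all algorithms we assume $q_e=1$. We treat function values as exact. Irrational queries produced below can be rounded up at the loss of a constant factor.

**Assumption 2.4** (Underlying problem)**.** *The set $Y$ is binary, i.e., $Y\subseteq\{0,1\}^n$, or a polytope whose vertices have polynomial encoding length. Non-negative linear functions can be minimized over $Y$ in polynomial time. The set $\mathcal U$ is given by linear inequalities, possibly with auxiliary variables.*

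By [GLS88], we can then solve linear programs over $\operatorname{conv}Y+\mathbb R^n_{\ge0}$ in polynomial time. For a point of this set, we can also find a convex combination of at most $n+1$ solutions that lies below it. All our relaxations are monotone in $y$. Hence we may solve them over $\operatorname{conv}Y$ and obtain the optimum as such a combination. For KHP, we can also evaluate $F(x)$.

**Assumption 2.5** (Hedging points)**.** *In KHP, we have $b\in\mathcal U$. In UHP, the set $\mathcal U$ is budgeted with $\Gamma>0$, the queries are symmetric, i.e., $\phi_e^\ell=\phi_e^u=:\phi_e$, and*

$$\mathcal U\subseteq\mathcal B\subseteq\Big\{b\in[0,1]^n\;\Big|\;\sum_e\phi_e(x_e)b_e\le\Gamma\Big\}.$$

The set $\mathcal B$ may depend on $x$, as in [LMM+25, Corollary 4.8].

Ley et al. disable budget deflection in KHP by setting $\phi^\ell=0$. Such an instance is equivalent to one with hedging point $\mathbf 0$ and upper widths

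$$w'_e(x_e)=b_e+(1-b_e)w_e^u(x_e).\tag{1}$$

These widths again have order $a$. Thus row 4 of Table 1 covers all instances with $\phi^\ell=0$, for any $b\in[0,1]^n$.

## 2.3 Tools for the algorithms

A *$\rho$-procedure* is a polynomial-time algorithm that receives a target $T>0$ and either fails or returns a query with $F(x)\le\rho T$. It must not fail if some query $x^*$ has $F(x^*)\le T$.

**Lemma 2.6.** *A $\rho$-procedure yields a polynomial-time $2\rho$-approximation.*

*Proof.* We compute $F(\mathbf 0)$, for UHP by [BS03]. If it is zero, we are done. Otherwise, let $T_0=\min\{1/(2\Lambda),F(\mathbf 0)/2\}$.

If $q(x)<1/(2\Lambda)$, all outcomes are at most $1/2$. Then $\mathcal U(x,b)\supseteq(\mathcal U+b)/2$ for every $b\in\mathcal U$, which gives $V(x)\ge F(\mathbf 0)/2$. Hence $T_0\le F^*\le F(\mathbf 0)$.

We run the procedure for $T=2T_0,4T_0,\dots$ until it succeeds. This happens at the latest for the first $T>F^*$, and that target is at most $2F^*$. □

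The next lemma is the only consequence of the order that we need for binary problems. It adapts a query to an element that is used only to the extent $z$.

**Lemma 2.7.** *Let $w$ be a width of order $a$, let $x,D\ge0$, and let $z\in[0,1]$. Then $x'=z^px$ satisfies*

$$x'+zDw(x')\le z^p\big(x+Dw(x)\big).$$

*Proof.* The claim is immediate if $z=0$ or $p=0$. Otherwise, $w(x')\le z^{-ap}w(x)$ and $1-ap=p$. □

**Lemma 2.8** (Sparsification)**.** *Let $y$ be a given convex combination of at most $n+1$ points of a binary set $Y$. Let $g\in\mathbb R^n_{\ge0}$ and $1\le K\le n$. In polynomial time, we can find $\bar y\in\operatorname{conv}Y$ with*

$$\bar y\le2Ky\qquad\text{and}\qquad\sum_eg_e\bar y_e^{\,p}\le6\,(n/K)^{1-p}\,g^\top y.$$

*Proof.* Discard the points $y^i$ of the combination with $g^\top y^i>2g^\top y$. The remaining points have total weight at least $1/2$. Among them, keep the $k=\lceil(n+1)/K\rceil\le3n/K$ heaviest, or all if there are fewer. Their weight is at least $1/(2K)$.

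Normalize the kept weights to $\mu_i$ with sum one, and let $\bar y=\sum_i\mu_iy^i$. Then $\bar y\le2Ky$. The points $y^i$ are binary and $z\mapsto z^p$ is subadditive and concave, so

$$\sum_eg_e\bar y_e^{\,p}\le\sum_i\mu_i^p\,g^\top y^i\le2k^{1-p}g^\top y.\qquad\square$$

# 3 A hard family of underlying problems

In this section, we construct underlying problems for which one cheap solution is easy to find, but many solutions with a small union are hard to find. Afterwards, we describe the common pattern of our reductions.

## 3.1 The gap construction

We identify binary vectors with sets. A *path family* is given by an acyclic digraph with a source and a sink. Its arcs are labeled with sets of elements, and the labels along any source–sink path are disjoint. The solutions are the unions of the labels along these paths.

Linear optimization over a path family $Y$ is a shortest path problem. Moreover, $\operatorname{conv}Y$ is a linear image of the flow polytope, so it has a compact LP formulation.

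Our families have a ground set $A\,\dot\cup\,C$, and each solution contains exactly one element of $A$. We call the elements of $A$ *tests*. A set $S\subseteq C$ *covers* a test $\alpha$ if $\{\alpha\}\cup S$ contains a solution. This can be checked by graph search.

**Theorem 3.1.** *Fix $\delta\in(0,1)$. From an instance of Subset Sum, one can compute in polynomial time a path family $Y$ as above and a number $\nu$ with the following properties. For $m=|A|$, we have $4\le\nu\le m^\delta$ and $2m\le|A|+|C|\le\nu m$. Every test lies in some solution, and:*

*(a) For a yes-instance, some set $S\subseteq C$ with $|S|\le\nu$ covers all tests.*

*(b) For a no-instance, every set $S\subseteq C$ covers at most $\nu|S|$ tests.*

*The number $m$ can be made larger than any given constant.*

We use the following expanders. Identify $\mathbb F_Q^N$ with the polynomials of degree less than $N$ over $\mathbb F_Q$. Fix an irreducible polynomial $E$ of degree $N$ and positive integers $h,k$. Define

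$$G(z,s)=\big(s,\ z(s),\ (z^h\bmod E)(s),\ \dots,\ (z^{h^{k-1}}\bmod E)(s)\big)\in\mathbb F_Q^{k+1}.$$

We call $s\in\mathbb F_Q$ a *seed*, and the $Q$ points $G(z,s)$ the *neighbors* of $z$.

**Theorem 3.2** ([GUV09, Theorem 3.3])**.** *Every set $Z\subseteq\mathbb F_Q^N$ with $|Z|\le h^k$ has at least $\big(Q-(N-1)(h-1)k\big)|Z|$ neighbors.*

If $Q$ and $h$ are powers of two, the last $k$ coordinates of $G(z,s)$ are additive in $z$, because squaring is additive in characteristic two. In this case, $E$ can be found in deterministic polynomial time [Sho90].

*Proof of Theorem 3.1.* Let positive integers $r_0,r_1,\dots,r_N$ be given. The question is whether some $z\in\{0,1\}^N$ satisfies $\sum_{i=1}^Nr_iz_i=r_0$.

*Parameters.* Fix an integer $t\ge4/\delta$. Choose a polynomially bounded power of two $h$ with $h\ge N$, $h\ge t^2(t+2)$, and $2^h>\sum_{i=0}^Nr_i$. Set

$$Q=h^t,\qquad k=t^2,\qquad m=Q^t=h^k,\qquad\Delta=kh^2,\qquad\nu=Q^4.$$

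Then $\nu=m^{4/t}\le m^\delta$, and enlarging $h$ enlarges $m$.

We use two expanders over $\mathbb F_Q$. The first is $G$ with parameters $(N,h,k)$. It expands sets of size at most $m$ by a factor of at least $Q-\Delta+1$.

The second has parameters $(k+1,h^{t-1},t+2)$. It assigns to each $v\in\mathbb F_Q^{k+1}$ a set $\mathcal N(v)\subseteq\mathbb F_Q^{t+3}$ of $Q$ neighbors. Since $(t-1)(t+2)\ge t^2$, Theorem 3.2 applies to sets of size at most $m$. The expansion factor is at least $Q-h(h^{t-1}-1)\ge1$.

Finally, assign to the seeds $s$ distinct primes $P_s$ from the first $Q$ primes. These are at most $Q^2$.

*The family.* Let $A=\mathbb F_Q^t$ and $C=[N]\times\mathbb F_Q^{t+3}$. Then $|C|=NQ^3m$, so the size bounds hold. We identify a binary word $z_1\dots z_i$ with the polynomial that has these coefficients, and write $z_{\le i}$ for a prefix of a word $z$.

A word $z\in\{0,1\}^N$ *passes* the test $\alpha=(s_1,\dots,s_t)$ if

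$$\sum_{i=1}^Nr_iz_i\equiv r_0\pmod{P_{s_j}}\qquad\text{for all }j\in[t].$$

For every such pair, $Y$ contains the solution

$$y(\alpha,z)=\{\alpha\}\cup\bigcup_{i=1}^N\Big(\{i\}\times\bigcup_{j=1}^t\mathcal N\big(G(z_{\le i},s_j)\big)\Big).\tag{2}$$

In addition, $Y$ contains $\{\alpha\}\cup C$ for every test $\alpha$.

To see that $Y$ is a path family, build one layered digraph for each $\alpha$, which reads $z$ bit by bit. A node in layer $i$ stores the $t$ points $G(z_{\le i},s_j)$ and the $t$ residues of $r_1z_1+\dots+r_iz_i$. By additivity, a node and the next bit determine the next node.

The arc from the source to the initial node has label $\{\alpha\}$. An arc into layer $i$ carries the $i$-th set of the union in (2), which is determined by its head. The nodes of layer $N$ with the correct residues are joined to the sink by unlabeled arcs. One further source–sink arc has label $\{\alpha\}\cup C$.

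Labels along a path are disjoint, since they belong to different layers. There are at most $2+m(N+1)Q^{(k+2)t}$ nodes, which is polynomial for fixed $t$.

*Proof of (a).* A word $z$ that solves the instance passes all tests. Therefore, the union of the sets $\{i\}\times\mathcal N(G(z_{\le i},s))$ over all $i$ and all seeds $s$ covers all tests. It has at most $NQ^2\le\nu$ elements.

*Proof of (b).* The empty set covers no test, and the claim is trivial for $|S|\ge m$. So let $0<|S|<m$. Then $S\ne C$, and only solutions of the form (2) are relevant. Let $S_i$ be the part of $S$ with first coordinate $i$, and let

$$L_i=\{v\in\mathbb F_Q^{k+1}\mid\{i\}\times\mathcal N(v)\subseteq S\}.$$

We have $|L_i|\le|S_i|$. Otherwise, some $|S_i|+1\le m$ points would have at most $|S_i|$ neighbors in the second expander.

A seed $s$ *supports* a word $z$ of length $i\ge1$ if $G(z,s)\in L_i$. A word is *popular* if it is empty or supported by at least $\Delta$ seeds. Let $Z$ be a set of at most $m$ popular words of length $i\ge1$. Each has at most $Q-\Delta$ neighbors outside $L_i$, so expansion gives

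$$(Q-\Delta+1)|Z|\le|L_i|+(Q-\Delta)|Z|.$$

Thus $|Z|\le|L_i|$. Since $|L_i|<m$, there are at most $|L_i|$ popular words of length $i$. In total, at most $1+|S|$ words are popular.

Now let $\alpha$ be covered, and choose $z$ with $y(\alpha,z)\subseteq\{\alpha\}\cup S$. Every seed in $\alpha$ supports every non-empty prefix of $z$. We charge $\alpha$ to a word as follows.

- If $z$ is popular, we charge $\alpha$ to $z$. For every seed $s$ in $\alpha$, the prime $P_s$ divides $\sum_{i=1}^Nr_iz_i-r_0$. In a no-instance, this integer is non-zero and has absolute value less than $2^h$. Hence fewer than $h\le\Delta$ seeds have this property.
- Otherwise, we charge $\alpha$ to the shortest unpopular prefix of $z$. All seeds in $\alpha$ support this prefix, and it has fewer than $\Delta$ supporting seeds.

Consequently, each word is charged by at most $\Delta^t$ tests. A charged word is either popular of length $N$ or a one-bit extension of a shorter popular word. So at most $2(1+|S|)\le4|S|$ words are charged. The claim follows from

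$$4\Delta^t\le(2k)^th^{2t}\le Q^3\le\nu.\qquad\square$$

## 3.2 From the gap to an exponent

In all reductions, $w=1-\phi_a$. We need two levels of investment whose widths differ by a factor $K$.

**Observation 3.3.** *There is an integer $c_a$ such that the following holds with $\lambda(K)=\lceil c_aK^{1/a}\rceil$. For every rational $\omega\in(0,1/2]$, we can compute in polynomial time a rational $\xi_\omega>0$ with*

$$w(\xi_\omega)\ge\omega\qquad\text{and}\qquad w\big(\lambda(K)\xi_\omega\big)\le\omega/K\quad\text{for all }K\ge1.$$

*Proof.* For $a=\infty$, take $\xi_\omega=1/2$ and $c_a=2$. Otherwise, the number $\xi^0=\omega^{-1/a}-1$ satisfies $w(\xi^0)=\omega$ and $\xi^0\ge(1-2^{-1/a})\omega^{-1/a}$. Take $\xi_\omega\in[\xi^0/2,\xi^0]$ and $c_a\ge2/(1-2^{-1/a})$. Then $\lambda(K)\xi_\omega\ge(K/\omega)^{1/a}$. □

For $i\in\{1,2\}$, let $K_i$ be the largest integer $K$ with

$$2\nu K^i\lambda(K)\le m.\tag{3}$$

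For large $m$, it is positive, and maximality gives $m=O(\nu K_i^{\,i+1/a})$. We call a set $S$ *rich* if it covers more than $\nu|S|$ tests.

**Lemma 3.4.** *Suppose that, for every fixed $\delta$, the output of Theorem 3.1 can be turned in polynomial time into an instance and a number $K$ such that:*

*(i) $m\le n=O(\nu^2K^{j+1/a})$.*

*(ii) For a yes-instance, $F^*\le3\nu$.*

*(iii) Every query with $F(x)<K/2$ yields a rich set in polynomial time.*

*Then approximation within $n^{\gamma_j-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,\gamma_j)$.*

*Proof.* By (i) and $\nu\le n^\delta$, we have $K/(6\nu)=\Omega(n^{\gamma_j-3\delta})$. This exceeds $n^{\gamma_j-\varepsilon}$ for $\delta<\varepsilon/3$ and large $m$. For a yes-instance, an approximation therefore has $F(x)<K/2$ and yields a rich set. For a no-instance, no rich set exists. Richness can be checked in polynomial time. □

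# 4 Approximation with known hedging points

We begin with two algorithms for KHP and then show that their exponents are optimal. In Section 4.3, we determine the effect of budget deflection.

## 4.1 Algorithms for KHP

The first algorithm invests the same amount in every element. It gives the upper bounds in rows 1 and 5.

**Theorem 4.1.** *KHP of order $a$ has a polynomial-time $O(n^{\gamma_1})$-approximation for every polytope $\mathcal U$.*

*Proof.* Let $\rho=n^{1-p}$. Given $T$, set $x=n^{-p}T\mathbf 1$, and return $x$ if $F(x)\le2\rho T$. Note that $q(x)=\rho T$.

Suppose $F(x^*)\le T$. Then $x^*\le T\mathbf 1$, so every width at $x$ is at most $\rho$ times the corresponding width at $x^*$. For $u\in\mathcal U(x,b)$, the point $u'=b+(u-b)/\rho$ lies in $\mathcal U$ by convexity, and hence in $\mathcal U(x^*,b)$. Moreover,

$$f(u,y)=\rho f(u',y)-(\rho-1)f(b,y)\le\rho f(u',y).$$

Thus $V(x)\le\rho T$. We have a $2\rho$-procedure, and Lemma 2.6 applies. □

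For binary problems, we can hedge only a few solutions and accept a less diversified mixture of them. Balancing these two effects gives the upper bound in row 4.

**Theorem 4.2.** *Let $Y$ be binary, let $\mathcal U$ be down-closed, and let $b=\mathbf 0$. Then KHP of order $a$ has a $32n^{\gamma_2}$-procedure, and hence a polynomial-time $O(n^{\gamma_2})$-approximation.*

*Proof.* Write $w_e=w_e^u$ and $\sigma(g)=\max_{u\in\mathcal U}g^\top u$. Let $\hat x_e$ minimize $x+d_ew_e(x)$ over the grid $\{0,T/n,2T/n,\dots,T\}$, and let $\eta_e$ be the minimum. With $\cdot$ denoting the elementwise product, we solve

$$\min\big\{c^\top y+\eta^\top v+\sigma\big(d\cdot(y-v)\big)\ \big|\ y\in\operatorname{conv}Y,\ \mathbf 0\le v\le y\big\}.\tag{4}$$

The procedure fails if the optimum exceeds $2T$.

First, suppose $F(x^*)\le T$, and let $y^*\in\operatorname{conv}Y$ attain $V(x^*)$. Dualizing the constraints $u_e\le w_e(x_e^*)$ gives

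$$V(x^*)=c^\top y^*+\min_{\pi\ge\mathbf 0}\Big\{\sum_ew_e(x_e^*)\pi_e+\sigma(d\cdot y^*-\pi)\Big\}.$$

Since $\mathcal U$ is down-closed, $\sigma$ depends only on the positive part of its argument. Hence some minimizer has the form $\pi=d\cdot v^*$ with $\mathbf 0\le v^*\le y^*$. Rounding $x_e^*$ up to the grid and using $v_e^*\le1$, we obtain

$$\eta_ev_e^*\le x_e^*+T/n+d_ew_e(x_e^*)v_e^*.$$

So $(y^*,v^*)$ has value at most $F(x^*)+T\le2T$ in (4).

Now let $(y,v)$ have value at most $2T$. Let $H=\{e\mid v_e>y_e/2\}$. Set $g_e=\eta_e$ on $H$ and $g_e=0$ elsewhere, so that $g^\top y\le4T$. Apply Lemma 2.8 with $K=n^{\gamma_2}$, and note that $(n/K)^{1-p}=K$. We return $x_e=\bar y_e^{\,p}\hat x_e$ on $H$ and $x_e=0$ elsewhere. By Lemma 2.7,

$$\sum_{e\in H}\big(x_e+d_ew_e(x_e)\bar y_e\big)\le\sum_eg_e\bar y_e^{\,p}\le24KT.$$

Outside $H$, we have $\bar y_e\le2Ky_e\le4K(y_e-v_e)$. Therefore, every $u\in\mathcal U$ satisfies

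$$c^\top\bar y+\sum_{e\notin H}d_eu_e\bar y_e\le2Kc^\top y+4K\sigma\big(d\cdot(y-v)\big)\le8KT.$$

Adding both bounds gives $F(x)\le32KT$. □

If $|Y|=1$, we can take $\bar y=y$ in this proof. Then $F(x)$ is at most twice the value of (4), so the approximation ratio is constant.

## 4.2 Hardness for KHP

The next theorem gives the lower bounds in rows 1, 2, and 4.

**Theorem 4.3.** *Let $\mathcal U$ be budgeted with $\Gamma=1$, let $b=c=\mathbf 0$, and let all outcome functions be $\phi_a$. It is NP-hard to approximate KHP within $n^{\gamma_1-\varepsilon}$ for polytopes with a compact LP formulation, and within $n^{\gamma_2-\varepsilon}$ for path families.*

*Proof.* Take $Y$ from Theorem 3.1, with elements $A\cup C$. For $j=2$, the underlying problem is $Y$. For $j=1$, it is the non-empty polytope

$$Y_{\mathrm{unif}}=\{y\in\operatorname{conv}Y\mid y_\alpha=1/m\ \ \forall\alpha\in A\}.$$

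Let $K=K_j$, $\lambda=\lambda(K)$, $\omega=1/(2n)$, and $\xi=\xi_\omega$. We set

$$d_e=\frac K\omega,\quad q_e=\frac1{\lambda\xi}\quad(e\in C),\qquad\qquad d_\alpha=m,\quad q_\alpha=\frac K{\xi_{1/2}}\quad(\alpha\in A).$$

We verify the conditions of Lemma 3.4. Condition (i) follows from $m\le n\le\nu m$.

For (ii), let $S$ cover all tests with $|S|\le\nu$. Query $x_e=\lambda\xi$ on $S$, at a cost of at most $\nu$. For each test $\alpha$, choose a solution inside $\{\alpha\}\cup S$, and let $\bar y\in Y_{\mathrm{unif}}$ be their average. Every remaining scenario satisfies

$$f(u,\bar y)\le\sum_{\alpha\in A}u_\alpha+\sum_{e\in S}\frac K\omega\cdot\frac\omega K\le1+\nu.$$

Hence $F^*\le3\nu$.

For (iii), let $F(x)<K/2$ and $S=\{e\in C\mid x_e>\xi\}$. Since $q(x)<K$, we have $|S|\le K\lambda$ and $w(x_\alpha)\ge1/2$ for all tests. Assume that $S$ is not rich. Then the set $A'$ of covered tests has $|A'|\le\nu K\lambda$.

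Let $u$ equal $\omega$ on $C\setminus S$, equal $1/(2|A'|)$ on $A'$, and vanish elsewhere. Then $u\in\mathcal U(x,\mathbf 0)$. A solution in $Y$ whose test is not in $A'$ contains an element of $C\setminus S$, so it costs at least $K$.

For $j=1$, inequality (3) gives $|A'|\le m/2$. Every point of $Y_{\mathrm{unif}}$ puts weight at least $1/2$ on solutions with an uncovered test, so it costs at least $K/2$. For $j=2$, a solution with a test in $A'$ costs at least $m/(2\nu K\lambda)\ge K$ by (3).

In both cases $V(x)\ge K/2$, a contradiction. Thus $S$ is rich. □

## 4.3 Budget deflection for KHP

If $b\ne\mathbf 0$, a query also raises the lower bound $\ell_e(x_e)=b_e\phi_e^\ell(x_e)$ and thereby restricts the other coordinates. For the budgeted set, this purpose of a query can be separated from hedging. Up to a constant factor, it is a knapsack problem that does not depend on $Y$. Maxima of vectors are taken elementwise.

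**Lemma 4.4.** *Let $\mathcal U$ be budgeted and $T>0$. In polynomial time, we can compute a query $x^D$ and a budgeted instance with the same set $Y$, the same order, and hedging point $\mathbf 0$, whose objective $F'$ satisfies:*

*(a) $F(\max\{x,x^D\})\le2T+F'(x)$ for every query $x$.*

*(b) $F'(x)\le2F(x)$ for every query with $q(x)\le T$.*

*Proof.* By dynamic programming, find $x^D\in\{0,T/n,\dots,T\}^n$ that maximizes $\sum_e\ell_e(x_e^D)$ subject to $q(x^D)\le2T$. The new instance has the widths (1), the same deviations $d$, and

$$c'=c+d\cdot\ell(x^D),\qquad\Gamma'=\Gamma-\sum_e\ell_e(x_e^D)\ge0.$$

For (a), let $u\in\mathcal U(\max\{x,x^D\},b)$. Then $u-\ell(x^D)$ is a remaining scenario for $x$ in the new instance, and it gives every solution the same cost as $u$.

For (b), rounding $x$ up to the grid gives a feasible knapsack solution. Hence $\Gamma'+\sum_e\ell_e(x_e)\le\Gamma$. For a remaining scenario $u'$ of the new instance, it follows that $\tilde u=\max\{u',\ell(x)\}$ lies in $\mathcal U(x,b)$. Also $b\in\mathcal U(x,b)$. If $y\in\operatorname{conv}Y$ attains $V(x)$, its new cost under $u'$ is at most

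$$f(b,y)+f(\tilde u,y)\le2V(x).\qquad\square$$

This gives the upper bound in row 2.

**Corollary 4.5.** *For binary $Y$ and budgeted $\mathcal U$, KHP of order $a$ has a polynomial-time $O(n^{\gamma_2})$-approximation for every hedging point $b\in\mathcal U$.*

*Proof.* Given $T$, apply the procedure of Theorem 4.2 with target $2T$ to the instance from Lemma 4.4. If it returns $x$, output $\max\{x,x^D\}$. This is a $66n^{\gamma_2}$-procedure. □

For general down-closed sets, no such separation is possible unless P = NP. Recall that a problem with one solution has a constant-factor approximation when deflection is disabled. With deflection, we obtain the lower bound in row 5.

**Theorem 4.6.** *Let all outcome functions be $\phi_a$. For down-closed polytopes $\mathcal U$, it is NP-hard to approximate KHP within $n^{\gamma_1-\varepsilon}$, even if $Y$ consists of a single unit vector.*

*Proof.* We use the elements $\{0\}\cup C$, and the only solution is $\{0\}$. With $Y_{\mathrm{unif}}$ from the proof of Theorem 4.3, let

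$$\mathcal U=\Big\{u\in[0,1]^{\{0\}\cup C}\ \Big|\ u_0\le\min_{y\in Y_{\mathrm{unif}}}\sum_{e\in C}y_e(1-u_e)\Big\}.$$

This polytope is down-closed. Dualizing the minimum gives a compact formulation. It contains the hedging point defined by $b_0=0$ and $b_e=1$ for $e\in C$.

Let $K=K_1$, $\lambda=\lambda(K)$, and $\xi=\xi_{1/2}$. Set $c=\mathbf 0$, $d=2K\mathbf 1$, $q_0=K/\xi$, and $q_e=1/(\lambda\xi)$ for $e\in C$. The adversary keeps the coordinates in $C$ at their lower bounds $1-w(x_e)$. Thus

$$V(x)=2K\min\Big\{w(x_0),\ \min_{y\in Y_{\mathrm{unif}}}\sum_{e\in C}y_ew(x_e)\Big\}.$$

Condition (i) of Lemma 3.4 holds with $j=1$. For (ii), query $\lambda\xi$ on a set of at most $\nu$ elements that covers all tests. Their widths are at most $1/(2K)$, so $q(x)\le\nu$ and $V(x)\le\nu$.

For (iii), let $F(x)<K/2$ and $S=\{e\in C\mid x_e>\xi\}$. Then $|S|\le K\lambda$ and $w(x_0)\ge1/2$. If $S$ is not rich, it covers at most $m/2$ tests by (3). Hence $\sum_{e\in C\setminus S}y_e\ge1/2$ for all $y\in Y_{\mathrm{unif}}$. The widths on $C\setminus S$ are at least $1/2$, so $V(x)\ge K/2$, a contradiction. □

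No element of $C$ occurs in the solution of this instance. Every query on $C$ therefore serves only as deflection.

# 5 Approximation with unknown hedging points

We now turn to UHP and write $w_e=1-\phi_e$. If $Y$ is convex, making no query is optimal, because $V(x)\ge\max_{b\in\mathcal U}\min_{y\in Y}f(b,y)=V(\mathbf 0)$. So let $Y$ be binary. We first bound the three inner levels by a separable expression. Then we prove both bounds in row 3.

## 5.1 Bounds for UHP

For $y\in\operatorname{conv}Y$ and $\theta>0$, let $E_\theta=\{e\mid d_e>\theta\}$ and

$$\Psi(x,y,\theta)=c^\top y+\sum_{e\in E_\theta}d_ew_e(x_e)y_e+\sum_{e\in E_\theta}(d_ey_e-\theta)^+.$$

**Lemma 5.1.** *For every query $x$:*

*(a) $V(x)\le2\Gamma\theta+\Psi(x,y,\theta)$ for all $y\in\operatorname{conv}Y$ and $\theta>0$.*

*(b) If $V(x)\le T$ with $T>0$ and $\theta=4T/\Gamma$, then some $y^*\in\operatorname{conv}Y$ has $\Psi(x,y^*,\theta)\le2T$.*

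*Proof.* For (a), fix $b\in\mathcal B$ and let $v_e=\phi_e(x_e)b_e$. Then $\sum_ev_e\le\Gamma$, and the interval of $e$ is $[v_e,v_e+w_e(x_e)]$. For $y'\in Y$ and $u\in\mathcal U(x,b)$, we get

$$f(u,y')\le c^\top y'+\Gamma\theta+\sum_{e\in E_\theta}d_ey'_e\big(v_e+w_e(x_e)\big).$$

The right-hand side is affine in $y'$, so its minimum over $Y$ is at most its value at $y$. The claim follows from $d_ey_ev_e\le\theta v_e+(d_ey_e-\theta)^+$.

For (b), let $\mathcal Z=\{z\in[0,1]^n\mid\sum_ez_e\le\Gamma/2\}\subseteq\mathcal B$. Fix $z\in\mathcal Z$, and let $y\in Y$ be an optimal reply to the hedging point $z$. Starting from $u=z$, continuously raise the coordinates $e\in E_\theta$ with $y_e=1$ to their upper bounds. A total increase of $\Gamma/2$ would give a feasible scenario of cost at least $\theta\Gamma/2>T$. Hence all these upper bounds are reached within the budget.

The upper bound of $e$ is $z_e+(1-z_e)w_e(x_e)\ge(z_e+w_e(x_e))/2$. Therefore,

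$$2c^\top y+\sum_{e\in E_\theta}d_ey_e\big(w_e(x_e)+z_e\big)\le2T.$$

By the minimax theorem, a single point $y^*\in\operatorname{conv}Y$ satisfies this inequality for all $z\in\mathcal Z$. By LP duality, there is a $\pi\ge0$ with

$$\max_{z\in\mathcal Z}\sum_{e\in E_\theta}d_ey_e^*z_e=\frac{\Gamma\pi}2+\sum_{e\in E_\theta}(d_ey_e^*-\pi)^+.$$

This value is at most $2T$, so $\pi\le\theta$. It is thus at least $\sum_{e\in E_\theta}(d_ey^*_e-\theta)^+$, which proves (b). □

## 5.2 An algorithm for UHP

The last sum in $\Psi$ does not depend on the query. Even a fully queried element is thus penalized once it is used beyond $\theta/d_e$. This limits how many solutions can share a query and leads to the smaller exponent.

**Theorem 5.2.** *For binary $Y$, UHP of order $a$ has a polynomial-time $O(n^{\gamma_3})$-approximation.*

*Proof.* Given $T$, set $\theta=4T/\Gamma$. Let $\hat x_e$ minimize $x+\theta w_e(x)$ over $\{0,T/n,\dots,T\}$, with minimum $\eta_e\le\theta$. Set $g_e=\eta_ed_e/\theta$ on $E_\theta$ and $g_e=0$ elsewhere. We solve

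$$\min_{y\in\operatorname{conv}Y}\ c^\top y+g^\top y+\sum_{e\in E_\theta}(d_ey_e-\theta)^+\tag{5}$$

and fail if the optimum exceeds $6T$.

Suppose $F(x^*)\le T$, and take $y^*$ from Lemma 5.1(b). For $e\in E_\theta$ and $z=d_ey_e^*/\theta$, we have

$$g_ey_e^*=\eta_e\min\{z,1\}+\eta_e(z-1)^+\le x_e^*+\frac Tn+d_ew_e(x_e^*)y_e^*+(d_ey_e^*-\theta)^+.$$

So $y^*$ has value at most $q(x^*)+T+2\Psi(x^*,y^*,\theta)\le6T$ in (5).

Now let $y$ have value at most $6T$. Apply Lemma 2.8 with $K=n^{\gamma_3}$, and set $\bar\theta=2K\theta$. For $e\in E_{\bar\theta}$, let $z_e=d_e\bar y_e/\theta$ and $x_e=\min\{z_e,1\}^p\hat x_e$. All other elements are not queried.

If $z_e>1$, then $x_e+d_ew_e(x_e)\bar y_e\le z_e\eta_e=g_e\bar y_e$. If $z_e\le1$, Lemma 2.7 gives

$$x_e+d_ew_e(x_e)\bar y_e\le z_e^p\eta_e=(\theta/d_e)^{1-p}g_e\bar y_e^{\,p}\le K^{-(1-p)}g_e\bar y_e^{\,p}.$$

We combine these bounds with Lemma 5.1(a) and $\bar y\le2Ky$:

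$$\begin{aligned}F(x)&\le2\Gamma\bar\theta+c^\top\bar y+g^\top\bar y+\sum_{e\in E_{\bar\theta}}(d_e\bar y_e-\bar\theta)^++K^{-(1-p)}\sum_eg_e\bar y_e^{\,p}\\&\le16KT+12KT+36\,(n/K^2)^{1-p}\,T.\end{aligned}$$

Since $(n/K^2)^{1-p}=K$, this is a $64K$-procedure, and Lemma 2.6 applies. □

## 5.3 Hardness for UHP

In UHP, the adversary can place its hedging point on an element shared by all solutions. We dilute this attack by offering several copies of the hard family.

**Theorem 5.3.** *Let $\Gamma=1$ and $c=\mathbf 0$, and let all outcome functions be $\phi_a$. For every choice of $\mathcal B$ as in Assumption 2.5, it is NP-hard to approximate UHP over path families within $n^{\gamma_3-\varepsilon}$.*

*Proof.* Let $K=K_2$, $\lambda=\lambda(K)$, $\xi=\xi_{1/2}$, and $\xi'=\lambda(Km)\xi$. Take $K$ copies of the family from Theorem 3.1 on disjoint ground sets, and join their digraphs in parallel. Let $A^*$ and $C^*$ be the unions of the copies of $A$ and $C$. We set

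$$d_e=K,\quad q_e=\frac1{K\lambda\xi}\quad(e\in C^*),\qquad\qquad d_\alpha=Km,\quad q_\alpha=\frac1{Km\xi'}\quad(\alpha\in A^*).$$

We have $m\le n\le K\nu m=O(\nu^2K^{3+1/a})$. This is condition (i) of Lemma 3.4 with $j=3$.

For (ii), choose in each copy a set of at most $\nu$ elements that covers all tests, and query $\lambda\xi$ on it. Query $\xi'$ on every test. Then $q(x)\le\nu+1$, and $d_ew(x_e)\le1$ for all queried elements.

Let $\bar y$ be the average of $Km$ solutions, one for each test, that use only queried elements. Then $d_e\bar y_e\le1$ for every element, and $\sum_e\bar y_e\le\nu+1$. Lemma 5.1(a) with $\theta=1$ gives $V(x)\le\nu+3$. Hence $F^*\le2\nu+4\le3\nu$.

For (iii), let $F(x)<K/2$ and $S=\{e\in C^*\mid x_e>\xi\}$. Then $|S|\le K^2\lambda$. Assume that $S$ is not rich in any copy. By (3), the set $A'$ of covered tests has $|A'|\le\nu K^2\lambda\le m/2$.

Let the hedging point $b\in\mathcal U$ equal $1/(2|A'|)$ on $A'$ and vanish elsewhere. Consider any reply $y\in Y$. If its test lies in $A'$, the scenario $u=b$ gives cost at least $K$. Otherwise, $y$ contains an element $e\in C^*\setminus S$, whose interval contains $[0,1/2]$. Raising this coordinate of $b$ to $1/2$ gives a feasible scenario of cost at least $K/2$.

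Thus $V(x)\ge K/2$, a contradiction. So $S$ is rich in one of the copies. □

Theorems 4.1–4.3, Corollary 4.5, and Theorems 4.6, 5.2, and 5.3 together prove Theorem 1.1.

# 6 Conclusion and outlook

For linear query costs and polynomially solvable underlying problems, we determined the approximation exponents of the five settings in Table 1. Each has the form $1/(j+1/a)$. The number $j$ depends on the setting, and $a$ describes how fast an investment shrinks an interval. The matching algorithms are simple: they invest uniformly, or they round a linear program. Budget deflection reduces, up to a constant factor, to a knapsack problem for the budgeted set. For general down-closed sets, it attains the largest exponent on its own.

Our lower bounds use coefficients that are shared by many arcs, and they are tight in the number of coefficients. In terms of the total encoding length, they give only a smaller polynomial factor. They do not determine the best ratio for a fixed classical problem with one coefficient per arc or item. Asymmetric queries in UHP and constraints that couple the queries are also not covered.
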